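# The sample size needed to rule out a repeated eigenvalue in Gaussian principal component analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Inference for the projection onto the first $J$ principal components presupposes that $\lambda_J>\lambda_{J+1}$. We determine when this can be verified from $N$ independent Gaussian observations in a Hilbert space, with unknown eigenfunctions and arbitrary multiplicities. The critical sample size is $n_J=\min_{\lambda_{J+1}<\omega<\lambda_J}\sum_j\lambda_j^2/(\lambda_j-\omega)^2$. Suppose that $\lambda_{J+1}\ge e^{-N}\lambda_J$, that the discarded variance is $O(N\lambda_J)$, and that $n_J/N\to\kappa\ne1$. Then a consistent test exists if and only if $\kappa<1$ and $N(1-\lambda_{J+1}/\lambda_J)^2\to\infty$. The proof extends the contiguity of subcritical spiked models from white noise to general spectra.

*Keywords:* Functional data analysis; Repeated eigenvalues; Principal components; Contiguity; Phase transition

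## 1. Introduction

Many analyses of functional data begin by projecting the observations onto a few leading eigenfunctions of the sample covariance operator. The asymptotic theory of this step, functional principal component analysis (FPCA), goes back to Dauxois et al. (1982). Much of the later theory, such as that of Hall and Hosseini-Nasab (2006), takes the eigenvalues to be distinct.

Reimherr (2015) and Petrovich and Reimherr (2017) showed that one can work with the whole projection onto the first $J$ components, and then assume only that $\lambda_J>\lambda_{J+1}$. This last condition cannot be removed, since without it the projection is not uniquely defined. Nor is it automatic: for an isotropic field on the sphere it fails at most values of $J$. We ask how many observations are needed to confirm it.

Tests for equal eigenvalues in fixed dimension are due to Lawley (1956) and Anderson (1963), and North et al. (1982) gave a widely used rule of thumb. For functional data, Hall et al. (2009) proposed diagnostics for ties, and Bunea and Xiao (2015) gave sufficient conditions for detecting a jump in the spectrum. Jirak and Wahl (2023) obtained perturbation bounds adapted to general spectra, and Wahl (2022) proved lower bounds for estimating the projection when the spectrum is known. When the dimension is proportional to $N$, Silverstein and Choi (1995) and Bai and Silverstein (1999) identified the population gaps that reappear as gaps between sample eigenvalues. In our notation their criterion is $N>n_J$. It leaves open whether some other statistic can find a gap that the sample eigenvalues do not display.

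The closest results on that question are those of Onatski et al. (2013, 2014). They proved that finitely many spikes added to a multiple of the identity cannot be detected consistently below the threshold of Baik et al. (2005); see also Perry et al. (2018). Their arguments use a likelihood ratio against white noise. For a general spectrum, both likelihoods are full-rank integrals over the orthogonal group. Dobriban (2017) studied this case and found the best tests among linear spectral statistics, which does not bound the power of other tests.

For Gaussian data with unknown eigenfunctions, and under the two side conditions in Section 3, we show that $n_J$ is the threshold for all tests. Below it, a spectrum with a gap is contiguous to a spectrum with a tie. Above it, a comparison of two sample eigenvalues is consistent, provided that the relative gap is of larger order than $N^{-1/2}$. The dimension may be infinite, $J$ may grow, and the relative gap may vanish. To our knowledge, the impossibility result is new for general spectra even in proportional dimension. Its proof avoids the likelihood ratio and uses an exact identity for the score.

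## 2. Background

Let $X_1,\dots,X_N$ be independent centered Gaussian elements of a real separable Hilbert space $\mathcal H$. Their covariance operator is $C=\sum_j\lambda_j v_j\otimes v_j$, where the $v_j$ are orthonormal and the spectrum $\lambda=(\lambda_1\ge\lambda_2\ge\cdots)$ is summable. Write $P_J=\sum_{j\le J}v_j\otimes v_j$, and let $\hat\lambda_j$ be the eigenvalues of $\hat C=N^{-1}\sum_iX_i\otimes X_i$. If the mean is unknown, our results apply to location-invariant procedures with $N-1$ in place of $N$.

The standardized scores $g_j=\lambda_j^{-1/2}(\langle X_i,v_j\rangle)_{i\le N}$ are independent standard Gaussian vectors in $\mathbb R^N$. The Gram matrix of the sample is $\sum_j\lambda_jg_jg_j^\top$, and it has the same nonzero eigenvalues as $N\hat C$.

The hypothesis to be tested is
$$H_0:\ \lambda_J=\lambda_{J+1}>0,$$
with everything else unrestricted. Fix $\alpha\in(0,1)$. A test has *level* $\alpha$ if it rejects with probability at most $\alpha$ throughout $H_0$. Its *power* at a spectrum $\lambda$ is the infimum of its rejection probability over the eigenfunctions. A sequence of tests is *consistent* if its power tends to one.

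For a spectrum with $\lambda_J>\lambda_{J+1}>0$, put $\delta=\lambda_J-\lambda_{J+1}$ and
$$n_J=\min_{\lambda_{J+1}<\omega<\lambda_J}\ \sum_j\frac{\lambda_j^2}{(\lambda_j-\omega)^2},\qquad \gamma_J=\frac{N\delta^2}{\lambda_J^2}.$$
Note that $n_J>J$ and $\gamma_J\ge N/n_J$. The quantity $\gamma_J$ is the classical measure of separation for a pair of eigenvalues. In contrast, $n_J$ counts every eigenvalue with its multiplicity.

For $J<N$, the *gap test* rejects $H_0$ when
$$\hat\alpha_J:=\left\{\frac{4\hat\lambda_J\hat\lambda_{J+1}}{(\hat\lambda_J+\hat\lambda_{J+1})^2}\right\}^{(N-J)/2}\le\alpha .$$
Up to its exponent, this is the statistic of Anderson (1963). Throughout, $c$ is a positive constant that may change from line to line, and $\|\cdot\|$ is the operator norm.

## 3. Theoretical results

We use one side condition for the lower bounds and another for the upper bounds. Both concern only the alternative.

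**Assumption 3.1.** $\lambda_J>\lambda_{J+1}\ge e^{-N}\lambda_J$.

**Assumption 3.2.** $\lambda_J>\lambda_{J+1}>0$ and $\sum_{j\ge J}\lambda_j\le LN\lambda_J$ for a fixed constant $L$.

The first excludes only exponentially large eigenvalue ratios. The bound in the second holds whenever $\dim\mathcal H\le LN$. It also holds, for a suitable $L$, when the eigenvalues decay polynomially or exponentially and $J\le N$.

**Theorem 3.1.** *Let $N\to\infty$, with $\mathcal H$, $\lambda$ and $J$ allowed to depend on $N$.*

*(a) Under Assumption 3.2, if $\limsup n_J/N<1$ and $\gamma_J\to\infty$, then the gap test has level $\alpha$ and is consistent.*

*(b) Under Assumption 3.1, if $\liminf n_J/N>1$ or $\gamma_J$ is bounded, then the power of every sequence of level $\alpha$ tests has upper limit less than one.*

*In particular, if both assumptions hold and $n_J/N\to\kappa\in[0,\infty]\setminus\{1\}$, then consistent level $\alpha$ tests exist if and only if $\kappa<1$ and $\gamma_J\to\infty$.*

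The same quantity governs finite samples.

**Theorem 3.2.** *(a) The gap test has level $\alpha$ for every $N>J$. If Assumption 3.2 holds and $n_J\le(1-\varepsilon)N$ with $\varepsilon>0$, its power is at least $1-c/\gamma_J\ge1-c\,n_J/N$, where $c$ depends only on $\alpha$, $\varepsilon$ and $L$.*

*(b) Under Assumption 3.1, every level $\alpha$ test has power at most $\alpha+c\{(N/n_J)^{1/2}+N^{-1}\}$, where $c$ is an absolute constant.*

The lower bounds follow from a more general result, which gives a range over which one eigenvalue can be moved without reliable detection.

**Theorem 3.3.** *Let $\mu$ be obtained from a spectrum $\lambda$ by changing one eigenvalue. Let $a<b$ be its old and new values in increasing order, and assume $a\ge e^{-N}b$. Suppose that, for some $\eta>0$ and $\kappa>1$,*
$$\frac1N\sum_j\frac{\lambda_j^2}{(\lambda_j-\omega)^2+\eta^2}\ge\kappa\qquad\text{for all }\omega\in[a,b].\tag{1}$$
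*Then there is a prior on the eigenfunctions, the same for both spectra, for which the resulting laws $\mathbb Q_\lambda$ and $\mathbb Q_\mu$ of the sample have the following properties.*

*(a) Their total variation distance is at most $c\{(b-a)/\eta+N^{-1}\}$, where $c$ depends only on $\kappa$.*

*(b) They are mutually contiguous along any sequence for which $\kappa$ is fixed and $(b-a)/\eta$ is bounded.*

The law of the sample eigenvalues does not depend on the eigenfunctions, so both conclusions hold for it without any prior. For Theorem 3.1(b) we raise $\lambda_{J+1}$ to $\lambda_J$. If $\lambda_{J+1}$ is repeated, this changes only two multiplicities. Below the threshold, the multiplicities therefore cannot be recovered consistently even when the distinct eigenvalues are known.

The threshold also limits inference on the projection itself. Recall that any two orthogonal projections are within distance one in operator norm.

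**Corollary 3.1.** *Let $\alpha<1/2$. Let $\mathcal C_N$ be a confidence set of rank $J$ projections that covers $P_J$ with probability at least $1-\alpha$ whenever $\lambda_J>\lambda_{J+1}$. Along any sequence of spectra satisfying Assumption 3.1 and $\liminf n_J/N>1$,*
$$\limsup_{N\to\infty}\ \inf_{(v_j)}\ \mathbb P(\operatorname{diam}\mathcal C_N<1)<1,$$
*where the diameter is taken in operator norm.*

The next corollary treats Gaussian data in the setting of Dobriban (2017).

**Corollary 3.2.** *Let $\dim\mathcal H=p$ with $p/N\to y\in(0,\infty)$, and let the empirical distribution of $\lambda_1,\dots,\lambda_p$ converge weakly to $\nu$. Let $\mu$ be obtained by moving one eigenvalue between fixed values $0<a<b$. If $y\int t^2(t-\omega)^{-2}\,\nu(dt)\in(1,\infty]$ for all $\omega\in[a,b]$, then the laws of the sample eigenvalues under $\lambda$ and $\mu$ are mutually contiguous.*

Outside the support of $\nu$, this inequality is the condition for a spike at $\omega$ to be strictly subcritical (Bai and Yao, 2012). Finitely many such moves can be made in succession.

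**Example.** Consider a field on the two-dimensional sphere with eigenvalues $\ell^{-r}$ of multiplicity $2\ell+1$, where $\ell\ge1$ and $r>2$. The analyst does not know the eigenfunctions. Let $J=\ell(\ell+2)$, which cuts the spectrum after degree $\ell$, and write $\omega=(\ell+s)^{-r}$ with $0<s<1$. As $\ell\to\infty$, dominated convergence gives
$$\ell^{-3}\sum_j\frac{\lambda_j^2}{(\lambda_j-\omega)^2}\longrightarrow\frac2{r^2}\sum_{i\in\mathbb Z}\frac1{(i-s)^2}=\frac{2\pi^2}{r^2\sin^2\pi s},$$
and $n_J\sim2\pi^2\ell^3/r^2$. Put $\ell_*=\{r^2N/(2\pi^2)\}^{1/3}$. For each $\varepsilon>0$, the gap can be confirmed consistently when $\ell\le(1-\varepsilon)\ell_*$ and cannot be when $\ell\ge(1+\varepsilon)\ell_*$. The pairwise criterion $\gamma_J\to\infty$ alone would suggest that every $\ell=o(N^{1/2})$ can be resolved.

## 4. Proofs

### 4.1. An identity for the score

In this subsection the index set is finite, contains a distinguished index $0$, and is not ordered. All $\lambda_l$ are positive. Put
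$$K=\sum_l\lambda_lg_lg_l^\top,\qquad W_l=g_lg_l^\top-I_N,\qquad V_l=W_l/\lambda_l.$$
If the eigenfunctions were known, the score for $\lambda_0$ would be $\frac12\operatorname{tr}V_0$. Given $K$, it can be exchanged for an expression involving the other coordinates.

**Lemma 4.1.** *Let $l_1,\dots,l_m$ be distinct nonzero indices. Then $\operatorname{tr}V_0$ has the same conditional expectation given $K$ as*
$$\sum_{k=1}^m\Big\{\prod_{i<k}(\lambda_0-\lambda_{l_i})\Big\}\operatorname{tr}(V_{l_1}\cdots V_{l_k})+\Big\{\prod_{i\le m}(\lambda_0-\lambda_{l_i})\Big\}\operatorname{tr}(V_{l_1}\cdots V_{l_m}V_0).\tag{2}$$

*Proof.* Let $\Theta$ be positive semidefinite, and tilt the probability measure by $\exp\{-\operatorname{tr}(\Theta K)/2\}$. The $g_l$ remain independent and centered, with covariances $(I+\lambda_l\Theta)^{-1}$. Hence $V_l$ has tilted mean $A_l=-\Theta(I+\lambda_l\Theta)^{-1}$. These matrices satisfy
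$$A_0=A_l+(\lambda_0-\lambda_l)A_lA_0 .$$
Apply this successively with $l=l_1,\dots,l_m$. By independence, the difference $Z$ between $\operatorname{tr}V_0$ and (2) has tilted mean zero. Thus $\mathbb E[Ze^{-\operatorname{tr}(\Theta K)/2}]=0$ for every such $\Theta$. Uniqueness of Laplace transforms gives $\mathbb E[Z\mid K]=0$. ∎

We will average (2) over the indices. The resulting sums are weighted versions of the cycle statistics used for white-noise spiked models by Banerjee and Ma (2018), and their moments are counted in the usual way.

**Lemma 4.2.** *Let $T=N^{-k/2}\sum_{\mathbf l}f(\mathbf l)\operatorname{tr}(W_{l_1}\cdots W_{l_k})$, where the sum is over $k$-tuples of distinct indices.*

*(a) $\mathbb ET^2\le2k\,e^{k(k-1)/N}\sum_{\mathbf l}f(\mathbf l)^2$.*

*(b) Suppose that $|f(\mathbf l)|\le\prod_iw_{l_i}^{1/2}$ for a probability vector $w$. Then, for every integer $q\ge1$,*
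$$\mathbb ET^{2q}\le(2kq)^q+c_{k,q}\big(N^{-1}+\max_lw_l^{1/2}\big).$$

*Proof.* Call the two matrix indices of a factor $W_l$ its *legs*, and call $l$ its *label*. A trace joins its $2k$ legs by $k$ *links*. By Wick's formula, the expectation of a product of traces is a sum over pairings of all the legs. Paired legs must have the same label and, because of the centering, must belong to different factors. Each pairing contributes $N$ raised to the number of loops formed by links and pairs.

(a) Two traces are uncorrelated unless their tuples are permutations of each other. In that case their covariance is nonnegative and depends only on the permutation. Summing over permutations amounts to summing over all $2^kk!$ ways of gluing the factors of the second trace to those of the first.

A gluing carries the links of the second trace to a perfect matching of the legs of the first. At most $2k$ gluings give the same matching, since the image of one leg then determines the rest. By Wick's formula again, the sum of $N^{\text{loops}}$ over all perfect matchings is
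$$\mathbb E|g_0|^{2k}=N(N+2)\cdots(N+2k-2)\le N^ke^{k(k-1)/N}.$$
For each permutation, apply the Cauchy–Schwarz inequality to the sum over $\mathbf l$. This proves (a).

(b) No loop has a single link, because the legs of a link have different labels if $k\ge2$ and belong to one factor if $k=1$. A product of $2q$ traces therefore gives at most $kq$ loops. After normalization, a pairing contributes $1$ if all its loops have two links, and at most $N^{-1}$ otherwise.

Group the terms of $\mathbb ET^{2q}$ by the pattern of coincidences among the labels. Every label must occur at least twice. For a given pattern, the absolute values of the coefficients therefore sum to at most $1$. They sum to at most $\max_lw_l^{1/2}$ if some label occurs three or more times.

In the remaining terms, every label occurs exactly twice and every loop has two links. Each factor is then glued to one in another trace, and linked legs have linked partners. So the traces are glued in pairs, each pair in one of $2k$ ways. The number of possibilities is $(2q-1)!!\,(2k)^q\le(2kq)^q$. ∎

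### 4.2. Proof of Theorem 3.3

Constants in this proof depend only on $\kappa$. Put
$$D=\frac{b-a}\eta,\qquad M=\frac{N\eta^2}{\eta^2+b^2},\qquad\kappa_1=\frac{1+\kappa}2,\qquad t_j=\frac{\lambda_j^2}{N\{(\lambda_j-\omega)^2+\eta^2\}}.$$
Applying Cauchy–Schwarz to $\lambda_j=(\lambda_j-\omega)+\eta\cdot(\omega/\eta)$ shows that $t_j\le1/M$ for $\omega\in[a,b]$.

*Step 1: the prior.* Choose a finite set $\mathcal I$ of indices of positive eigenvalues that contains the moved one and satisfies $\sum_{j\notin\mathcal I}t_j\le(\kappa-1)/4$ on $[a,b]$. Starting from any fixed eigenfunctions, rotate those indexed by $\mathcal I$ by a Haar orthogonal matrix.

The coordinates outside $\mathcal I$ are independent of the others and have the same law under both spectra. The data matrix of the coordinates in $\mathcal I$ is invariant under right rotations, so its law given its Gram matrix $K$ does not depend on the spectrum. Thus $K$ is sufficient.

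Give the moved eigenvalue the index $0$ and the variable value $\omega$. For a measurable $\varphi$ with values in $[0,1]$, let $F(\omega)=\mathbb E_\omega\varphi(K)$. Differentiating the $\mathcal N(0,\omega I_N)$ density gives
$$F'(\omega)=\tfrac12\,\mathbb E_\omega[\varphi(K)\operatorname{tr}V_0].$$

*Step 2: averaging the identity.* If $M<4/(\kappa-1)$, set $m=0$, so that (2) is just $\operatorname{tr}V_0$. Otherwise set $m=\lfloor\sqrt M\rfloor$. In the latter case (1) gives $\sum_{l\in\mathcal I\setminus\{0\}}t_l\ge\kappa_1$. Let $w$ be the probability vector on $\mathcal I\setminus\{0\}$ proportional to $(t_l)$. Then $w_l\le t_l/\kappa_1\le1/M$, and
$$\frac{w_l\max(|\omega-\lambda_l|,\eta)}{\lambda_l}\le\Big(\frac{w_l}{\kappa_1N}\Big)^{1/2}.\tag{3}$$

Draw $l_1,\dots,l_m$ independently from $w$, and condition on their being distinct. This event has probability at least $1-m^2/(2M)\ge1/2$. Each value of $(l_1,\dots,l_k)$ therefore has conditional probability at most $2\prod_{i\le k}w_{l_i}$. Averaging Lemma 4.1 over this law and using (3), we obtain
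$$F'(\omega)=\frac1\eta\sum_{k=1}^m\kappa_1^{-k/2}\,\mathbb E_\omega[\varphi T_k]+\frac{\sqrt N}\omega\,\kappa_1^{-m/2}\,\mathbb E_\omega[\varphi T_{m+1}].\tag{4}$$
Here each $T_k$ is a sum of length $k$ as in Lemma 4.2, with $\sum f^2\le1$. For $k\le m$ it also satisfies the hypothesis of Lemma 4.2(b). Since $m(m+1)\le2N$, Lemma 4.2(a) gives $(\mathbb ET_k^2)^{1/2}\le4\sqrt k$ for all $k\le m+1$.

*Step 3: the remainder.* We claim that
$$\sqrt N\log(b/a)\le23(1+M)^{3/2}\big(D+D^3+\mathbf 1_{\{\eta>b\}}\big).\tag{5}$$
By hypothesis, the left side is at most $N^{3/2}$. If $\eta>b$, then $N\le2M$. If $\eta\le b$ and $b>2a$, then $N\le2Mb^2/\eta^2\le8MD^2$. If $\eta\le b\le2a$, then $\log(b/a)\le2(b-a)/b$, so the left side is at most $2\sqrt{2M}\,D$. This proves (5).

Let $R(\omega)$ be the last term of (4). For either choice of $m$, we have $\sqrt{m+1}\,\kappa_1^{-m/2}\le c(1+M)^{-5/2}$. Hence
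$$\int_a^b|R(\omega)|\,d\omega\le\frac{c\,(D+D^3+\mathbf 1_{\{\eta>b\}})}{1+M}.\tag{6}$$
The first term of (4) is at most $c/\eta$ in absolute value, and $M\ge N/2$ when $\eta>b$. Thus $|F(b)-F(a)|\le c(D+N^{-1})$ if $D\le1$. This bound is trivial if $D>1$, so (a) follows.

*Step 4: contiguity.* Passing to subsequences, we may assume that $M$ is bounded or tends to infinity. If $M$ is bounded, then so is $\sqrt N\log(b/a)$, by (5). The laws $\mathcal N(0,aI_N)$ and $\mathcal N(0,bI_N)$ are then mutually contiguous, and so are the laws of $K$.

Let $M\to\infty$. Then $N\to\infty$, $\max_lw_l\to0$, and the bound (6) tends to zero. Fix $q$. For each fixed $k$, Hölder's inequality and Lemma 4.2(b) give
$$|\mathbb E_\omega[\varphi T_k]|\le\sqrt{2kq}\,F(\omega)^{1-1/(2q)}+o(1),$$
uniformly in $\omega$. The terms of the sum in (4) are dominated by the summable sequence $4\sqrt k\,\kappa_1^{-k/2}$. Consequently,
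$$|F'|\le\eta^{-1}\big\{c\sqrt q\,F^{1-1/(2q)}+o(1)\big\}+|R|.$$
For fixed $\theta>0$, integrate the derivative of $(F+\theta)^{1/(2q)}$ to get
$$\big|(F(b)+\theta)^{1/(2q)}-(F(a)+\theta)^{1/(2q)}\big|\le cD/\sqrt q+o(1).$$
Suppose that $F(a)\to0$ for some sequence of functions $\varphi$. Letting $\theta\downarrow0$ gives $\limsup F(b)\le(c\sup D/\sqrt q)^{2q}$. Letting $q\to\infty$ then gives $F(b)\to0$. The argument is symmetric in $a$ and $b$, which proves (b). ∎

### 4.3. Separation above the threshold

The next lemma is a dimension-free Gaussian version of the exact separation of Bai and Silverstein (1999). We use the method of stochastic characteristics; see von Soosten and Warzel (2019).

**Lemma 4.3.** *Let $\lambda_{J+1}<\omega<\lambda_J$ and $r_j=\lambda_j/(\omega-\lambda_j)$. Suppose that $\sum_jr_j^2\le(1-\varepsilon)N$, and put*
$$z(\omega)=\omega\Big(1+\frac1N\sum_jr_j\Big),\qquad\rho=\frac{1+\max_jr_j^2}N.$$
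*Then $\hat\lambda_{J+1}\le z(\omega)\le\hat\lambda_J$ with probability at least $1-c\rho$, where $c$ depends only on $\varepsilon$.*

*Proof.* Under truncation of the spectrum, $z(\omega)$ converges and the Gram matrix converges almost surely. We may therefore assume that there are $p<\infty$ eigenvalues, all positive. By scaling, take $\omega=1$. Let $\beta=N^{-1}\sum_jr_j$, let $B_t$ be an $N\times p$ matrix of independent standard Brownian motions, and define
$$\Omega_t=\frac1{\sqrt N}\begin{pmatrix}0&B_t\\B_t^\top&0\end{pmatrix},\qquad\Gamma_t=\begin{pmatrix}(1+t\beta)I_N&0\\0&\operatorname{diag}(r_j^{-1})+tI_p\end{pmatrix}+\Omega_t .$$
The matrix $\Gamma_0$ has exactly $J$ negative eigenvalues. The lower block of $\Gamma_1$ is the positive matrix $\operatorname{diag}(\lambda_j^{-1})$, and its Schur complement is $z(1)I_N-N^{-1}B_1\operatorname{diag}(\lambda_j)B_1^\top$. By additivity of inertia, it suffices to show that $\Gamma_t$ stays invertible on $[0,1]$ with the stated probability.

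Let $G=\Gamma_t^{-1}$, and let $E_1,E_2$ be the projections onto the two blocks. For $k,l\in\{1,2\}$, put
$$m_k=\frac{\operatorname{tr}(E_kG)}N,\qquad Q_{kl}=\frac{\operatorname{tr}(E_kGE_lG)}N,\qquad h=\frac{\operatorname{tr}G^4}{N^2},\qquad\Delta=\sqrt N\max_k|m_k-m_k(0)|.$$
For symmetric $A$, let $A^\circ=E_1AE_2+E_2AE_1$. This operation increases neither the operator norm nor the Hilbert–Schmidt norm, and
$$d\Omega\,A\,d\Omega=N^{-1}\{\operatorname{tr}(E_2A)E_1+\operatorname{tr}(E_1A)E_2+A^\circ\}\,dt.\tag{7}$$
For any $A$, the quadratic variation of $\operatorname{tr}(A\,d\Omega)$ has rate at most $2\operatorname{tr}(AA^\top)/N$. Since $m_1(0)=1$ and $m_2(0)=\beta$, Itô's formula gives
$$dG=-G\,d\Omega\,G+G\Xi G\,dt,\qquad\Xi=(m_2-\beta)E_1+(m_1-1)E_2+G^\circ/N.$$

Let $\kappa_0=N^{-1}\sum_jr_j^2$ and $S=\begin{pmatrix}0&1\\1&0\end{pmatrix}$. The solution of $\bar Q'=\bar QS\bar Q$ with $\bar Q(0)=Q(0)$ is
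$$\bar Q(t)=\frac1{1-\kappa_0t^2}\begin{pmatrix}1&\kappa_0t\\\kappa_0t&\kappa_0\end{pmatrix},$$
whose entries are at most $1/\varepsilon$ on $[0,1]$.

For $\theta\in(0,1)$, let $\tau$ be the first time at which $h\ge\theta^4$, $\Delta\ge1$ or $\max_{k,l}|Q_{kl}-\bar Q_{kl}|\ge1$, capped at $1$. Since $h$ diverges at a singularity, $\Gamma_t$ is invertible on $[0,\tau]$. Before $\tau$, with constants independent of $\theta$,
$$\operatorname{tr}G^2\le cN,\qquad\|G\|\le\theta\sqrt N,\qquad\|\Xi\|\le(\Delta+\theta)/\sqrt N\le2/\sqrt N.$$
These bounds give three estimates.

(i) The drift of $\operatorname{tr}G^4$ is
$$4\operatorname{tr}(G^5\Xi)\,dt+4\operatorname{tr}(G^4d\Omega\,G^2d\Omega)+2\operatorname{tr}(G^3d\Omega\,G^3d\Omega).$$
By (7) and $(\operatorname{tr}|G|^3)^2\le\operatorname{tr}G^2\operatorname{tr}G^4$, this is at most $c\operatorname{tr}G^4\,dt$. As $h(0)\le\rho$, we get $\mathbb Eh(t\wedge\tau)\le c\rho$ for $t\le1$.

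(ii) The drift of $\sqrt N\,m_k$ has rate $N^{-1/2}\operatorname{tr}(E_kG\Xi G)$, which is at most $c(\Delta+\theta)$ in absolute value. Its quadratic variation has rate at most $2h$.

(iii) By (7), the drift of $Q_{kl}$ has rate
$$(QSQ)_{kl}+\frac2N\operatorname{tr}(E_kGE_lG\Xi G)+\frac1{N^2}\operatorname{tr}\{GE_kG\,(GE_lG)^\circ\}.$$
The last two terms are at most $c\theta$ in absolute value. The quadratic variation has rate at most $8N^{-3}\|G\|^2\operatorname{tr}G^4\le8h$.

By (i) and the inequalities of Markov and Doob, the following event has probability at least $1-c\rho/\theta^4$: $h(\tau)<\theta^4$, and all the martingale parts in (ii) and (iii) are bounded by $\theta$ on $[0,\tau]$. On this event, Gronwall's inequality gives $\Delta\le c\theta$ and $\max|Q_{kl}-\bar Q_{kl}|\le c\theta$ on $[0,\tau]$. Choose $\theta$, depending only on $\varepsilon$, so that $c\theta<1$. Then no barrier is reached, so $\tau=1$. ∎

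### 4.4. The level of the gap test

**Lemma 4.4.** *Under $H_0$, if $J<N$, then $\mathbb P(\hat\alpha_J\le\alpha)\le\alpha$.*

The proof uses the eigenvector moment flow of Bourgade and Yau (2017). A related comparison of gaps for additive Gaussian noise appears in Mangoubi and Vishnoi (2023).

*Proof.* Let $A$, $B$ and $H$ be diagonal $p\times p$ matrices with nonincreasing diagonals. Let $U=(u_1,\dots,u_p)$ have density proportional to $\exp\{\operatorname{tr}(AUBU^\top)/2\}$ with respect to Haar measure. We first show that
$$\mathbb E\,u_k^\top Hu_k\ \text{ is nonincreasing in }k.\tag{8}$$

Suppose that $A$ has distinct entries. Start a symmetric matrix Brownian motion at $A$, with variance $t$ off the diagonal and $2t$ on it. By Theorem 2.3 of Bourgade and Yau (2017), its eigenvalues $x_1(t)>\dots>x_p(t)$ never collide. Given their paths, its eigenvectors solve
$$du_k=\sum_{l\ne k}\frac{u_l\,d\beta_{kl}}{x_k-x_l}-\frac12\sum_{l\ne k}c_{kl}u_k\,dt,\qquad c_{kl}=(x_k-x_l)^{-2},$$
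where the $\beta_{kl}=\beta_{lk}$ are independent standard Brownian motions.

By Itô's formula, the conditional means $f_k$ of $u_k^\top Hu_k$ satisfy $f_k'=\sum_{l\ne k}c_{kl}(f_l-f_k)$. The differences $e_k=f_k-f_{k+1}$ therefore solve a linear system. The coefficient of $e_i$ in $e_k'$ is $\sum_{l>i}(c_{k+1,l}-c_{kl})$ for $i>k$, and $\sum_{l\le i}(c_{kl}-c_{k+1,l})$ for $i<k$. These coefficients and the initial values are nonnegative, so $e_k(1)\ge0$.

Given that $x(1)$ is the diagonal of $B$, the eigenvectors at time $1$ have the law of $U$, up to signs. This proves (8) for almost every $B$. Continuity extends it to all $A$ and $B$.

Now assume $H_0$. By truncation, we may suppose that there are $p<\infty$ eigenvalues, all positive. Let $H$ have diagonal entries $1$ for $j<J$, $0$ for $j\in\{J,J+1\}$, and $-1$ for $j>J+1$. Keeping the $g_j$ fixed, replace the spectrum by $\Lambda_s=e^{sH}\operatorname{diag}(\lambda_j)$ for $s\ge0$.

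For $k\in\{J,J+1\}$, the function $\log\hat\lambda_k$ is $1$-Lipschitz in $s$. At each $s$ its derivative is almost surely $u_k^\top Hu_k$, where $u_k$ is the sample eigenvector. Given the sample eigenvalues, the eigenvectors have the law in (8), with $A=-\Lambda_s^{-1}$ and $B=N\operatorname{diag}(\hat\lambda_k)$. Hence $\mathbb E\,\phi(\log(\hat\lambda_J/\hat\lambda_{J+1}))$ is nondecreasing in $s$ for every smooth, bounded, increasing $\phi$ with bounded derivative.

As $s\to\infty$, the pair $(N\hat\lambda_J,N\hat\lambda_{J+1})$ converges to the nonzero eigenvalues of $\lambda_J(g_Jg_J^\top+g_{J+1}g_{J+1}^\top)$ compressed to $\{g_1,\dots,g_{J-1}\}^\perp$. These are the eigenvalues of a spherical $2\times2$ Wishart matrix with $N-J+1$ degrees of freedom. After division by $\lambda_J$, their density is proportional to
$$(x_1-x_2)(x_1x_2)^{(N-J-2)/2}e^{-(x_1+x_2)/2}.$$
Changing variables to the sum and the product shows that $\hat\alpha_J$ is uniform under this law. Since $\hat\alpha_J$ decreases in $\hat\lambda_J/\hat\lambda_{J+1}$, the lemma follows. ∎

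### 4.5. Proofs of the remaining results

*Proof of Theorems 3.2(a) and 3.1(a).* The level is given by Lemma 4.4. Let $\omega_0$ attain $n_J$, and consider the points $\omega=(1-\varepsilon/4)\omega_0+\varepsilon x/4$, with $x$ in the middle third of $[\lambda_{J+1},\lambda_J]$. They form an interval $[\omega_1,\omega_2]$ of length $\varepsilon\delta/12$, on which
$$|\lambda_j-\omega|\ge(1-\varepsilon/4)|\lambda_j-\omega_0|+\varepsilon\delta/12\qquad\text{for all }j.$$
On this interval, $\sum_jr_j^2\le(1-\varepsilon/2)N$ and $\max_j|r_j|\le13\lambda_J/(\varepsilon\delta)$. Moreover, $z'(\omega)=1-N^{-1}\sum_jr_j^2\ge\varepsilon/2$. Applying Lemma 4.3 at both endpoints gives
$$\hat\lambda_J-\hat\lambda_{J+1}\ge z(\omega_2)-z(\omega_1)\ge\varepsilon^2\delta/24$$
with probability at least $1-c/\gamma_J$.

By Weyl's inequality, $N\hat\lambda_J\le\|\sum_{j\ge J}\lambda_jg_jg_j^\top\|$. The square root of this norm is $\lambda_J^{1/2}$-Lipschitz in the scores. By the Chevet–Gordon inequality (Gordon, 1985), its mean is at most $(N\lambda_J)^{1/2}+(\sum_{j\ge J}\lambda_j)^{1/2}$. Gaussian concentration and Assumption 3.2 give $\hat\lambda_J\le(2+\sqrt L)^2\lambda_J$, except with probability at most $e^{-N/2}\le2/\gamma_J$.

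Since $J<n_J$, we have $N-J\ge\varepsilon N$. When both events occur,
$$-2\log\hat\alpha_J\ge(N-J)\Big(\frac{\hat\lambda_J-\hat\lambda_{J+1}}{2\hat\lambda_J}\Big)^2\ge\gamma_J/c.$$
The test then rejects if $\gamma_J$ exceeds a constant depending on $\alpha$, $\varepsilon$ and $L$. For smaller $\gamma_J$, the asserted bound is trivial once $c$ is enlarged. Theorem 3.1(a) follows. ∎

*Proof of Theorems 3.2(b) and 3.1(b).* Let $a=\lambda_{J+1}$ and $b=\lambda_J$, and obtain $\mu$ by raising $\lambda_{J+1}$ to $b$. Then $\mu$ satisfies $H_0$. For any prior on the eigenfunctions, a level $\alpha$ test rejects with $\mathbb Q_\mu$-probability at most $\alpha$. Its power is at most its $\mathbb Q_\lambda$-probability of rejection.

Let $0<s\le1/2$ and $\omega\in[a,b]$, and let $\omega'$ be the point of $[a+s\delta,b-s\delta]$ nearest to $\omega$. For every $j$, we have $|\lambda_j-\omega'|\ge s\delta$ and $|\lambda_j-\omega|\le|\lambda_j-\omega'|/(1-s)$. The left side of (1) is therefore at least
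$$\frac{n_J/N}{(1-s)^{-2}+\eta^2/(s\delta)^2}.\tag{9}$$

If $n_J\ge16N$, take $s=1/2$ and $\eta=\delta(n_J/N)^{1/2}/4$. Then (9) is at least $2$, and Theorem 3.3(a) gives Theorem 3.2(b). If $n_J<16N$, that bound is trivial for $c\ge4$.

If $\liminf n_J/N>1$, take $\eta=s^2\delta$ with $s$ small and fixed. Then (9) eventually exceeds a fixed $\kappa>1$, so $\mathbb Q_\lambda$ and $\mathbb Q_\mu$ are mutually contiguous by Theorem 3.3(b). If instead $\gamma_J$ is bounded, then so is $\sqrt N\log(b/a)$, and contiguity holds even with fixed eigenfunctions. In either case, power tending to one along a subsequence would force the rejection probability under $\mathbb Q_\mu$ to tend to one. This contradicts $\alpha<1$. ∎

*Proof of Corollary 3.1.* Let $C$ satisfy $H_0$. Let $P$ project onto the span of $v_1,\dots,v_J$, and define $P'$ by replacing $v_J$ with $v_{J+1}$. Then $\|P-P'\|=1$. For $s>0$, the operator $C+sPCP$ has a gap at $J$ and leading projection $P$. Its sampling law converges in total variation to that of $C$ as $s\downarrow0$.

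Under $C$, the set $\mathcal C_N$ thus covers $P$ with probability at least $1-\alpha$, and likewise $P'$. Rejecting when $\operatorname{diam}\mathcal C_N<1$ is therefore a test of level $2\alpha$, and Theorem 3.1(b) applies. This reduction follows the argument of Dufour (1997). ∎

*Proof of Corollary 3.2.* The functions $\omega\mapsto y\int t^2\{(t-\omega)^2+\eta^2\}^{-1}\nu(dt)$ are continuous and increase as $\eta\downarrow0$. By monotone convergence and compactness, one of them has minimum greater than one on $[a,b]$. For this $\eta$, the integrand is bounded, continuous in $t$, and uniformly Lipschitz in $\omega$. So (1) holds for all large $N$ with a fixed $\kappa>1$, and Theorem 3.3(b) applies. ∎

## 5. Discussion

Repeated eigenvalues on either side of the cut do not affect the validity of the expansion of Petrovich and Reimherr (2017). They do affect whether its one remaining eigenvalue condition can be checked, because each copy of an eigenvalue contributes a term to $n_J$. If $J$ is chosen from the data, rejecting when $\hat\alpha_J\le\alpha/\{J(J+1)\}$ keeps the probability of a false rejection at most $\alpha$, by a union bound.

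We have not treated the critical case $n_J/N\to1$, nor found the best limiting power below the threshold. Our proofs require independent Gaussian observations. Finally, when Assumption 3.2 fails, the discarded components shift the sample eigenvalues upward and can weaken the gap test. The lower bounds and Lemma 4.3 still apply in that case, but we have not constructed a test that attains the threshold there.
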